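\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{prob}{Problem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\Kl}{\mathcal{K}_{\mathrm{loc}}}
\newcommand{\Kd}{\mathcal{K}_{\mathrm{dif}}}
\newcommand{\Sl}{S_{\mathrm{loc}}}
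\newcommand{\Sd}{S_{\mathrm{dif}}}
\newcommand{\Uad}{\mathcal{U}^{ad}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\wh}{\widehat}

\begin{document}
\title{\Large\bf Where the pointwise maximum principle holds for SPDEs with spatial-temporal interaction and distributed controls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\begin{minipage}{5.5in}
\noindent{\bf Abstract.}
We study distributed control, under partial information, of a scalar semilinear stochastic partial differential equation with jumps and a spatial-temporal interaction operator. The linear part generates an arbitrary positive semigroup on $L^2$. The control set need not be convex, and the control enters both noise terms. The data are $C^1$ in the state and interaction variables, with Lipschitz dynamics and costs of quadratic growth. From the atoms of the transition and interaction kernels we define a set $Z$, and prove that Pontryagin's pointwise inequality, with no second-order correction, holds almost everywhere outside $Z$. If the interaction kernel is nonnegative or atomless, this is exact: in one example the inequality fails almost everywhere on $Z$. We then treat degenerate second-order operators, with a $C^2$ diffusion matrix, a $C^1$ drift and suitable global bounds, and interaction kernels that charge no characteristic. There $Z$ is made of the characteristic arcs on which the whole diffusion matrix vanishes, and on the arcs of almost every characteristic an optimal control is a global maximizer of a scalar stochastic control problem. We also give a sufficient principle and a class of nonconcave population models in which these conditions characterize optimality.
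\end{minipage}
\end{center}

\section{Introduction}

Stochastic partial differential equations (SPDEs) are a standard model for a population that spreads through a random environment, and harvesting leads to control problems for them. This paper concerns the maximum principle for such problems when growth depends on neighbouring locations and on the past. We begin with the earlier work.

{\O}ksendal \cite{O05} proved a sufficient maximum principle for controlled SPDEs. Time delay was added by {\O}ksendal, Sulem and Zhang \cite{OSZ}, and spatial averaging by Agram et al.\ \cite{AHMO}. Gou, Huang, Wang and Zhang \cite{GHWZ} combined the two effects in one interaction operator and gave sufficient and necessary principles with jumps and partial information. Recently, Liu and Wang \cite{LW} treated coercive evolution equations with jumps and with delays given by finite measures. The necessary conditions in this line of work come from convex perturbations, and they concern the derivative of the Hamiltonian in the control.

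For a nonconvex control set and controlled noise, the Hamiltonian itself need not be maximized. Peng \cite{Peng} found the correction, which involves a second adjoint process. Versions for semilinear equations in infinite dimensions appear in \cite{DM,FHT,LZ,SW}, and Zhou \cite{Zhou} studied linear SPDEs, including degenerate ones. For finite-dimensional equations with predictably controlled jumps, Ma, Meng and Tang \cite{MMT} showed that a further nonlocal correction is needed. These results perturb the control on a short time interval, and the nonlinear ones need at least two derivatives of the data.

A harvesting rate, however, can be chosen separately at each location. It is then natural to ask at which points the uncorrected Hamiltonian must be maximized, and what holds at the other points. The diffusion matrix in \cite[Section 2]{GHWZ} is only required to be nonnegative definite, so that the operator may be the Laplacian, zero, or anything between. The answer has to depend on the operator.

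Let $D\subset\R^d$ be open and $\OO=[0,T]\times D$. We consider
\begin{equation}\label{state}
\begin{cases}
dX=\big(AX+b(t,x,\Theta,u)\big)dt+\sigma(t,x,\Theta,u)\,dB_t
+\displaystyle\int_{\R_0}\gamma(t,x,\Theta,u,\zeta)\,\widetilde N(dt,d\zeta),\\[1ex]
\Theta=(X,\overline X,\overline u)=(X,SX,Su),\qquad
Sh(z)=\displaystyle\int_\OO h(z')\,Q(z,dz'),\qquad z=(t,x).
\end{cases}
\end{equation}
Here $A$ generates a positive semigroup on $L^2(D)$, and $Q$ is a causal kernel. The control $u(t,x)$ takes values in a Borel set $U\subset\R^k$ and is predictable for a subfiltration.

\begin{prob}\label{problem}
Find an admissible control $\wh u$ that maximizes
\[
J(u)=\E\Big[\int_\OO f(z,\Theta(z),u(z))\,dz+\int_D g(x,X(T,x))\,dx\Big].
\]
\end{prob}

Under the $C^1$ and growth conditions of Assumption \ref{standing}, we prove the following.
\begin{enumerate}[(1)]
\item The pointwise Pontryagin inequality holds almost everywhere outside a set $Z$ that depends only on $A$ and $Q$. If $Q$ is nonnegative or atomless, no smaller set will do (Theorem \ref{main}).
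\item For degenerate second-order operators and kernels satisfying Assumption \ref{deg}, we compute $Z$. It consists of the characteristic arcs on which the diffusion matrix is zero. On these arcs, for almost every characteristic, $\wh u$ solves a scalar stochastic control problem globally (Theorem \ref{char}). The interaction kernels of \cite[Definition 2.3]{GHWZ} are covered.
\item A sufficient principle holds under concavity of a maximized functional of the nonlocal inputs (Theorem \ref{suff}). For the nonconcave models of Example \ref{pop}, the conditions in (1) and (2) are necessary and sufficient.
\end{enumerate}
The necessary conditions follow from one exact formula for a first variation (Theorem \ref{var}). It requires neither coercivity nor a second adjoint process. It does use the pointwise form of the coefficients and of the control constraint. Thus it does not cover the lumped controls or general abstract coefficients allowed in several of the papers above.

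Several ideas have precedents. Variations spread over many small sets are classical in deterministic control \cite{LY,RZ}. Optimality along characteristics is known for deterministic first-order hyperbolic systems as the variational maximum principle \cite{Sr,AP}. Changing the control of a small fraction of a population is also the idea that links mean field control to potential games; see \cite{HS} for that link with common noise and jumps. Kernel representations of positive operators and their atomic and diffuse parts are studied in \cite{So,We}. To our knowledge, the exact set in (1) and the stochastic principle in (2), where diffusive and nondiffusive regions coexist, are new.

Section 2 sets up the equations and studies the atoms of degenerate diffusions. Section 3 contains the sufficient and necessary principles. Section 4 solves the adjoint equation, and Section 5 gives applications.

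\section{Preliminaries}

Let $B$ be a real Brownian motion and $\widetilde N$ an independent compensated Poisson measure on $[0,T]\times\R_0$, where $\R_0=\R\setminus\{0\}$, with $\sigma$-finite intensity $dt\,\nu(d\zeta)$. Let $(\mathscr F_t)$ be their augmented filtration, and $\mathbb G=(\mathcal G_t)$ a subfiltration satisfying the usual conditions. A random field is called predictable if it is measurable for the product of the predictable $\sigma$-field and $\mathcal B(D)$. The letter $C$ denotes constants.

\begin{defn}\mbox{}
\begin{itemize}
\item $\VV=\R\times\R\times L^2(\nu)$.
\item $\HH$ is the space of predictable fields in $L^2(\Omega\times\OO)$, with norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$. The values lie in a Euclidean space clear from the context. For values in $\VV$ we write $\HH(\VV)$.
\item $\XX=\HH\times L^2(\Omega\times D,\mathscr F_T\otimes\mathcal B(D))$. An element is a field $X$ together with a terminal value $X(T)$. The inner product of the second factor is $\langle\cdot,\cdot\rangle_T$.
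\item $\Uad$ is the set of $\mathbb G$-predictable $u\in\HH$ with values in $U$. We suppose that it is nonempty.
\item $\mu(dt)=dt+\delta_T(dt)$ on $[0,T]$.
\end{itemize}
\end{defn}

Put $F=(b,\sigma,\gamma)$ and $\theta=(X,\overline X,\overline u)\in\R^{2+k}$. We often omit the arguments $(\omega,t,x)$. The following assumption is in force throughout.

\begin{assumption}\label{standing}\mbox{}
\begin{enumerate}[(i)]
\item $A$ generates a positivity preserving $C_0$-semigroup $(P_t)$ on $L^2(D)$.
\item $Q$ is a deterministic Borel kernel of finite signed measures, and $Q((t,x),\cdot)$ is carried by $[0,t]\times D$. The operator $|S|$ with kernel $|Q|$ satisfies $\||S|h\|_{L^2(\OO)}\le C\|h\|_{L^2(\OO)}$ for all Borel $h\ge0$.
\item The $\VV$-valued map $F$ and the real function $f$ are predictable fields for each $(\theta,u)$, continuous in $(\theta,u)$, and $C^1$ in $\theta$. The function $g$ is $\mathscr F_T\otimes\mathcal B(D)$-measurable and $C^1$ in $X$. For some nonnegative $\kappa\in\XX$,
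\begin{gather*}
|F_\theta|\le C,\qquad |F|+|f|^{1/2}+|f_\theta|\le C(\kappa+|\theta|+|u|),\\
|g|^{1/2}+|g_X|\le C(\kappa(T)+|X|).
\end{gather*}
\end{enumerate}
\end{assumption}

By (i), there is a Borel kernel of Radon measures $K_t(x,dy)\ge0$ such that, for almost every $t$,
\[
P_th(x)=\int_D h(y)\,K_t(x,dy)\quad\text{for a.e. }x,\qquad h\in L^2(D).
\]
This is the usual representation of a positive operator \cite{So}. To obtain it, take Borel versions of $(t,x)\mapsto P_th(x)$ for $h$ in a countable dense rational vector lattice in $C_c(D)$. Outside one null set they define positive linear functionals, to which the Riesz theorem applies.

For $G=(G^1,G^2,G^3)\in\HH(\VV)$, abbreviate $G^1ds+G^2dB_s+\int G^3\widetilde N(ds,d\zeta)$ to $G\,dM_s$, and set
\[
\KK G(t)=\int_0^tP_{t-s}G(s)\,dM_s .
\]
We use predictable versions up to $\PP\otimes dt$-null sets, so that $\KK$ maps $\HH(\VV)$ into $\XX$. Equation \eqref{state} is understood in the mild sense:
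\begin{equation}\label{mild}
X=X_0+\KK F(\Theta,u),\qquad \Theta=(X,SX,Su).
\end{equation}
The given field $X_0\in\XX$ carries the initial and boundary data; for example, $X_0(t)=P_t\xi$. Prescribed histories on $[-\delta,0]$ only add known fields to $SX$ and $Su$, and we absorb these in $F$ and $f$.

\begin{prop}\label{volterra}
Let $\Psi$ act between spaces of type $\HH$, and let $\mathcal L$ be a linear map from the second of them into $\XX$. Suppose that, for $\mu$-a.e.\ $t$,
\[
\|\one_{[0,t]}(\Psi X-\Psi X')\|\le C\|\one_{[0,t]}(X-X')\|,\qquad
\E\|\mathcal LG(t)\|_{L^2(D)}^2\le C\|\one_{[0,t]}G\|^2 .
\]
Then $X=e+\mathcal L\Psi X$ has a unique solution in $\XX$ for each $e\in\XX$. The solution is Lipschitz in $e$, with a constant depending only on $C$ and $T$.
\end{prop}

\begin{proof}
Put the weight $e^{-\lambda t}$ in the integral defining $\|\cdot\|^2$. Since the weight is nonincreasing, $\Psi$ is still $C$-Lipschitz. By Fubini's theorem, $\mathcal L$ has norm at most $(C/\lambda)^{1/2}$ as a map into $\HH$. For large $\lambda$ the contraction principle applies in $\HH$. The equation at $t=T$ then gives the terminal value and its estimate.
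\end{proof}

The Cauchy--Schwarz inequality and the It\^o isometry give the bound required of $\mathcal L=\KK$. Hence \eqref{mild} has a unique solution, which we denote by $X^u$ and $\Theta^u$. Fix $\wh u\in\Uad$. A hat denotes evaluation along $\wh u$ and its state.

\begin{defn}
For $\bp=(p,q,r)\in\HH(\VV)$, the Hamiltonian is
\[
H(\theta,u)=f(\theta,u)+b(\theta,u)p+\sigma(\theta,u)q+\int_{\R_0}\gamma(\theta,u,\zeta)r(\zeta)\,\nu(d\zeta).
\]
We always take $\bp$ to be the mild solution of the adjoint equation
\begin{equation}\label{adj}
\begin{cases}
dp=-\big(A^*p+\wh H_X+\E[S^*\wh H_{\overline X}\mid\mathscr F_t]\big)dt+q\,dB_t+\displaystyle\int_{\R_0}r\,\widetilde N(dt,d\zeta),\\
p(T)=\wh g_X,
\end{cases}
\end{equation}
where $S^*$ is the adjoint of $S$ in $L^2(\OO)$. For $v\in U$, put
\[
\pi=S^*\wh H_{\overline u},\qquad
\Delta H(z,v)=H(z,\wh\Theta(z),v)-\wh H(z)+\pi(z)\cdot(v-\wh u(z)).
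\]
\end{defn}

Section 4 shows, independently of Section 3, that $\bp$ exists, is unique, and satisfies
\begin{equation}\label{dual}
\langle\bp,G\rangle=\langle\wh H_X,\KK G\rangle+\langle\wh H_{\overline X},S\KK G\rangle+\langle\wh g_X,\KK G(T)\rangle_T,
\qquad G\in\HH(\VV).
\end{equation}

\begin{defn}\label{atomic}
For a Borel set $E\subset\OO$, let
\[
\Gamma(E)=\int_{[0,T]}\mu(dt)\int_0^t ds\int_D dx\sum_{y:(s,y)\in E}K_{t-s}(x,\{y\})^2
+\int_\OO dz\sum_{z'\in E}Q(z,\{z'\})^2 .
\]
The sums are measurable, since each is the mass that a product of two kernels gives to a part of the diagonal. Thus $\Gamma$ is a measure, and
\begin{equation}\label{Gamma}
\Gamma(E)\le\int_{[0,T]}\mu(dt)\int_0^t\|P_{t-s}\one_E(s,\cdot)\|_{L^2(D)}^2\,ds+\||S|\one_E\|_{L^2(\OO)}^2\le C|E|.
\end{equation}
Let $c$ be a bounded Borel density of $\Gamma$. The \emph{atomic set} is $Z=\{c>0\}$. It is determined up to a null set.
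\end{defn}

Next we describe the families of sets on which the control will be varied.

\begin{defn}\label{label}
Let $\Lambda\subset\OO$ and $\ell:\Lambda\to\R^m$ be Borel. The level sets of $\ell$ are called fibres. Write $[z]$ for the fibre through $z\in\Lambda$, and put $[z]=\emptyset$ for $z\notin\Lambda$. The pair $(\Lambda,\ell)$ is a \emph{labelling} if:
\begin{enumerate}[(i)]
\item for a.e.\ $z\in\OO$, the measure $|Q|(z,\cdot)$ charges no fibre other than $[z]$;
\item for $\mu$-a.e.\ $t$ and a.e.\ $(s,x)\in(0,t)\times D$, the measure $\delta_s\otimes K_{t-s}(x,\cdot)$ charges no fibre other than $[(t,x)]$.
\end{enumerate}
Restricting the kernels $Q(z,\cdot)$ and $\delta_s\otimes K_{t-s}(x,\cdot)$ to $[z]$ and to its complement, where $z=(t,x)$, gives the decompositions
\[
S=\Sl+\Sd,\qquad \KK=\Kl+\Kd .
\]
\end{defn}

The restricted kernels are dominated by $|Q|$ and $K$. Hence all four operators obey the same bounds as $S$ and $\KK$. The outputs of $\Sl$ and $\Kl$ vanish outside $\Lambda$. If $\chi$ is a deterministic bounded Borel function of $\ell$ on $\Lambda$ and is zero elsewhere, then
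\begin{equation}\label{commute}
\Sl(\chi h)=\chi\,\Sl h,\qquad \Kl(\chi G)=\chi\,\Kl G .
\end{equation}

Our principal example is the following. It is assumed only where stated.

\begin{assumption}\label{deg}\mbox{}
\begin{enumerate}[(i)]
\item $A=\sum_{i,j}\alpha_{ij}\partial_i\partial_j+\beta\cdot\nabla$. The matrix $\alpha\in C^2(D)$ is symmetric and nonnegative definite, $\sum_{i,j}\partial_i\partial_j\alpha_{ij}$ is bounded above, and $\beta\in C^1(\R^d)$ has bounded derivative. The boundary is absorbing: $K_t(x,\cdot)=\PP(\Xi_t\in\cdot\,,\ t<\tau)$, where
\[
d\Xi=\beta(\Xi)\,dt+\sqrt{2\alpha(\Xi)}\,dW,\qquad \Xi_0=x,
\]
$W$ is an auxiliary Brownian motion in $\R^d$, and $\tau$ is the lifetime of $\Xi$ in $D$.
\item Let $\varphi_t$ be the flow of $\dot x=-\beta(x)$. For a.e.\ $z$, the measure $|Q|(z,\cdot)$ charges no characteristic $\{(t,\varphi_ty):0\le t\le T\}\cap\OO$, $y\in\R^d$.
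\end{enumerate}
\end{assumption}

In this setting we write $D_0=\{x\in D:\alpha(x)=0\}$, $j_t=\det\nabla\varphi_t$, and $\varphi_{[s,t]}y$ for an orbit segment. The Jacobian $j_t$ is bounded above and away from zero for $t\in[0,T]$.

\begin{example}
The operator of \cite[Definition 2.3]{GHWZ} integrates over $(t-\delta,t)\times(x+\mathcal B)$, for a ball $\mathcal B$, against a density. The integral of the squared density in $(t,x)$ is bounded by a constant $M_0$. The Cauchy--Schwarz inequality gives $\||S|\|^2\le\delta|\mathcal B|M_0$. Characteristics are null sets, so Assumptions \ref{standing}(ii) and \ref{deg}(ii) hold. They also hold for averaging over a ball at fixed time, because a characteristic meets a time slice in at most one point.
\end{example}

\begin{prop}\label{dichotomy}
Under Assumption \ref{deg}(i), the kernels $K_t$ define a positive $C_0$-semigroup on $L^2(D)$ whose generator agrees with $A$ on $C_c^2(D)$. Let $x\in D$ and $t>0$. If $\varphi_{[-t,0]}x\subset D_0$, then $K_t(x,\cdot)=\delta_{\varphi_{-t}x}$. Otherwise $K_t(x,\cdot)$ has no atoms.
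\end{prop}

\begin{proof}
We use two classical facts. A nonnegative definite $C^2$ matrix field on $\R^d$ with bounded second derivatives has a Lipschitz square root \cite[Theorem 5.2.3]{SV}. An It\^o equation with globally Lipschitz coefficients generates a flow of homeomorphisms $\phi_{s,t}$, with $\phi_{s,t}$ independent of the noise before time $s$ \cite[Section 4.5]{Ku}.

Exhaust $D$ by relatively compact open sets $D^n$, with exit times $\tau_n\uparrow\tau$. Multiply $\alpha$ and $\beta$ by a nonnegative cutoff in $C_c^\infty(D)$ that equals one near $\overline{D^n}$. The resulting coefficients $\alpha^n,\beta^n$ define an operator $A^n$ and a diffusion $\Xi^n$ with globally Lipschitz coefficients. It agrees with $\Xi$ until $\tau_n$.

{\bf Step 1: The semigroup.}
Let $V^n=\sum\partial_i\partial_j\alpha^n_{ij}-\operatorname{div}\beta^n$. For $0\le h\in C_c^\infty(\R^d)$ we claim that
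\begin{equation}\label{FK}
\int_{\R^d}\E_x\Big[e^{-\int_0^tV^n(\Xi^n_s)ds}\,h(\Xi^n_t)\Big]dx\le\int_{\R^d}h\,dx .
\end{equation}
First mollify $\alpha^n,\beta^n$ at scale $\varepsilon$ and add $\varepsilon I$ to $\alpha^n$, changing $A^n$ and $V^n$ accordingly. The expectation is then the rapidly decaying classical solution of $\partial_tw=A^nw-V^nw$. Its integral is constant in time, because $V^n=(A^n)^*1$. As $\varepsilon\downarrow0$, the drift, the square root of the diffusion matrix and the potential converge uniformly. The diffusions therefore converge in mean square, uniformly on $[0,t]$, and Fatou's lemma gives \eqref{FK}.

On $D^n$ we have $V^n\le C$, with $C$ independent of $n$. Restricting \eqref{FK} to $\{t<\tau_n\}$ and letting $n\to\infty$ gives $\int_DK_t(x,dy)\,dx\le e^{Ct}dy$. Jensen's inequality yields $\|P_t\|\le e^{Ct/2}$ on $L^2(D)$. For $h\in C_c(D)$ we have $P_th\to h$ pointwise as $t\downarrow0$, and the norm bound upgrades this to convergence in $L^2$. The Markov property gives the semigroup law, and Dynkin's formula identifies the generator on $C_c^2(D)$.

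{\bf Step 2: The case $\alpha(x)\ne0$.}
Take $n$ with $x\in D^n$. For $0<s<t$, independence gives
\[
\PP(\Xi^n_t=y)=\PP\big(\Xi^n_s=\phi_{s,t}^{-1}(y)\big)\le\sup_{y'}\PP(\Xi^n_s=y').
\]
Choose $\xi\in\R^d$ with $\xi\cdot\alpha(x)\xi>0$. As $s\downarrow0$, the variable $s^{-1/2}\xi\cdot(\Xi^n_s-x)$ converges in law to a nondegenerate Gaussian. Its distribution function converges uniformly, so its largest atom tends to zero. Hence $\PP(\Xi^n_t=y)=0$. Letting $n\to\infty$ gives $K_t(x,\{y\})=0$.

{\bf Step 3: General $x$.}
If $\varphi_{[-t,0]}x\subset D_0$, then $\Xi_s=\varphi_{-s}x$ on $[0,t]$ by pathwise uniqueness. Suppose this inclusion fails. Consider the event that $t<\tau$ and $\alpha(\Xi_s)=0$ for all rational $s\in(0,t)$. On this event $\Xi$ stays in $D_0$ during $[0,t]$, and its martingale part has zero quadratic variation. Thus $\Xi_s=\varphi_{-s}x$ almost surely on the event, which must therefore be null. By the Markov property and Step 2,
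\[
K_t(x,\{y\})\le\sum_{s\in\mathbb Q\cap(0,t)}\int_{D\setminus D_0}K_s(x,dx')\,K_{t-s}(x',\{y\})=0 .\qedhere
\]
\end{proof}

\section{Maximum principles}

Let $u\in\Uad$, and let $\Theta=(X,\overline X,\overline u)\in\XX\times\HH\times\HH$ be any triple, not necessarily a solution of \eqref{mild}. Write $\JJ(\Theta,u)$ for the expectation in Problem \ref{problem}, and put
\begin{align*}
R(\Theta,u)={}&\E\int_\OO\Big[H(\Theta,u)-\wh H-\wh H_\theta\cdot(\Theta-\wh\Theta)+\pi\cdot(u-\wh u)\Big]dz\\
&+\E\int_D\Big[g(X(T))-\wh g-\wh g_X\,\big(X(T)-\wh X(T)\big)\Big]dx .
\end{align*}
For a pair $(h^0,h^1)$ and a number or function $\chi$, write $\{h\}_\chi=(1-\chi)h^0+\chi h^1$. Norms of triples are taken in $\XX\times\HH\times\HH$.

\begin{lem}\label{rem}\mbox{}
\begin{enumerate}[(i)]
\item $\JJ$ and $R$ are Lipschitz in $\Theta$ on bounded sets of $(\Theta,u)$.
\item $R(\Theta,\wh u)=o(\|\Theta-\wh\Theta\|)$ as $\Theta\to\wh\Theta$.
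\item Let $\rho\in[0,1]$. Given $(\Theta^i,u^i)$ for $i=0,1$, let $F^i,\JJ^i,R^i$ be the corresponding values of $F,\JJ,R$. If
\begin{equation}\label{avg}
\{X\}_\rho=X_0+\KK\{F\}_\rho,\qquad
\{\Theta\}_\rho=\big(\{X\}_\rho,S\{X\}_\rho,S\{u\}_\rho\big),
\end{equation}
then $\{\JJ\}_\rho-J(\wh u)=\{R\}_\rho$. In particular, $J(v)-J(\wh u)=R(\Theta^v,v)$ for $v\in\Uad$.
\end{enumerate}
\end{lem}

\begin{proof}
We have $|H_\theta|\le C(|\bp|+\kappa+|\theta|+|u|)$. This bound, the bounds on $f_\theta$ and $g_X$, and the Cauchy--Schwarz inequality give (i). By the same bounds and dominated convergence along subsequences, the maps $\Theta\mapsto H_\theta(\Theta,\wh u)$ and $X(T)\mapsto g_X(X(T))$ are continuous from $L^2$ to $L^2$. The fundamental theorem of calculus now gives (ii).

For (iii), put $G=\{F\}_\rho-\wh F$ and $h=\{u\}_\rho-\wh u$. Then $\{\Theta\}_\rho-\wh\Theta=(\KK G,S\KK G,Sh)$. Consequently
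\begin{align*}
\{R\}_\rho-\{\JJ\}_\rho+J(\wh u)={}&\langle\bp,G\rangle-\langle\wh H_X,\KK G\rangle-\langle\wh H_{\overline X},S\KK G\rangle-\langle\wh g_X,\KK G(T)\rangle_T\\
&+\E\int_\OO\big(\pi\cdot h-\wh H_{\overline u}\cdot Sh\big)dz .
\end{align*}
This is zero by \eqref{dual} and the definition of $\pi$.
\end{proof}

Now fix a labelling. For $v\in\Uad$ and $w=(w_0,w_1,w_2)\in\HH(\VV)\times\HH\times\HH$, Proposition \ref{volterra} gives a unique solution $\Theta=\Theta[v,w]$ of
\begin{equation}\label{local}
\begin{cases}
Y=\Kl\big(F(\Theta,v)-\wh F\big)+\Kd w_0,\\
\Theta=\wh\Theta+\big(Y,\ \Sl Y+\Sd w_1,\ \Sl(v-\wh u)+\Sd w_2\big).
\end{cases}
\end{equation}
This system does not couple different fibres. The parameter $w$ prescribes the change in the input that a fibre receives from outside. Define
\[
\EE(v,w)=R(\Theta[v,w],v),\qquad \EE(v)=\EE(v,0).
\]
Then $\EE(\wh u)=0$. Moreover,
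\begin{equation}\label{nolocal}
\EE(v)=\E\int_\OO\Delta H(z,v(z))\,dz\qquad\text{if }\Kl=0\text{ and }\Sl=0 .
\end{equation}

\subsection{A sufficient maximum principle}

The hypothesis below follows Arrow's idea of imposing concavity after maximization; see \cite{FOS} for jump diffusions.

\begin{thm}\label{suff}
Let Assumption \ref{standing} hold. Suppose that, for some labelling:
\begin{itemize}
\item (Concavity) the function $\EE^*(w)=\sup_{v\in\Uad}\EE(v,w)$, with values in $(-\infty,\infty]$, is concave;
\item (Maximum condition) $\EE(v)\le0$ for all $v\in\Uad$.
\end{itemize}
Then $\wh u$ is optimal.
\end{thm}

\begin{proof}
We have $\EE^*(0)=0$. Fix $w$ and let $\varepsilon\downarrow0$. Proposition \ref{volterra} gives $\|\Theta[\wh u,-\varepsilon w]-\wh\Theta\|=O(\varepsilon)$. By concavity and Lemma \ref{rem}(ii),
\[
0=(1+\varepsilon)\EE^*(0)\ge\varepsilon\EE^*(w)+\EE^*(-\varepsilon w)
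\ge\varepsilon\EE^*(w)+\EE(\wh u,-\varepsilon w)=\varepsilon\EE^*(w)+o(\varepsilon).
\]
Thus $\EE^*\le0$. Given $v\in\Uad$, take $w=(F(\Theta^v,v)-\wh F,\ X^v-\wh X,\ v-\wh u)$. Then $\Theta^v$ solves \eqref{local}. Lemma \ref{rem}(iii) gives $J(v)-J(\wh u)=\EE(v,w)\le0$.
\end{proof}

\begin{remark}
For $\Lambda=\emptyset$, formula \eqref{nolocal} holds, and $\Theta[v,w]$ is affine in $w$ and independent of $v$. If $U$ is convex and $H$ and $g$ are concave, as in \cite[Theorem 3.1]{GHWZ}, then $\EE$ is jointly concave, and so $\EE^*$ is concave. Other labellings allow nonconcave dependence on the state; see Example \ref{pop}.
\end{remark}

\subsection{Necessary maximum principles}

Let $\rho\in(0,1)$, and let $(C_{n,i})_{i\ge1}$ be the partition of $\R^m$ into dyadic cubes of side $2^{-n}$. On an auxiliary probability space with expectation $\E'$, take independent variables $\epsilon_i\in\{0,1\}$ of mean $\rho$. For $v\in\Uad$, set
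\[
\chi_n=\sum_i\epsilon_i\one_{\ell^{-1}(C_{n,i})},\qquad u_{n,\rho}=\wh u+\chi_n(v-\wh u).
\]
For each value of $(\epsilon_i)$, the function $\chi_n$ is deterministic and $u_{n,\rho}\in\Uad$.

\begin{lem}\label{mix}
If $h\in\HH$ and $G\in\HH(\VV)$ vanish outside $\Lambda$, then, as $n\to\infty$,
\[
\E'\|\Sd((\chi_n-\rho)h)\|^2\to0,\qquad \E'\|\Kd((\chi_n-\rho)G)\|_\XX^2\to0 .
\]
\end{lem}

\begin{proof}
Let $\mathfrak m$ be a signed or positive measure on $\OO$ whose variation charges no fibre. Let $h$ be a Hilbert-valued $|\mathfrak m|$-integrable function vanishing outside $\Lambda$. By independence,
\begin{align*}
\E'\Big|\int(\chi_n-\rho)h\,d\mathfrak m\Big|^2
&=\rho(1-\rho)\sum_i\Big|\int_{\ell^{-1}(C_{n,i})}h\,d\mathfrak m\Big|^2\\
&\le\Big(\int|h|\,d|\mathfrak m|\Big)\sup_i\int_{\ell^{-1}(C_{n,i})}|h|\,d|\mathfrak m| .
\end{align*}
The image of $|h|\,|\mathfrak m|$ under $\ell$ is a finite atomless measure on $\R^m$, so the supremum tends to zero. The whole expression is at most $(\int|h|\,d|\mathfrak m|)^2$.

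For a.e.\ $(\omega,z)$, apply this to the kernel of $\Sd$. Dominated convergence with majorant $(|S||h|)^2$ gives the first claim. For the second, let $\mathfrak m_{t,s,x}$ be the kernel of $\Kd$. The Cauchy--Schwarz inequality and the It\^o isometry give
\[
\|\Kd((\chi_n-\rho)G)\|_\XX^2\le C\,\E\int_{[0,T]}\mu(dt)\int_0^tds\int_Ddx\,\Big|\int(\chi_n-\rho)G\,d\mathfrak m_{t,s,x}\Big|^2 .
\]
Apply $\E'$ and use the integrable majorant $(P_{t-s}|G(s)|)(x)^2$.
\end{proof}

\begin{thm}\label{var}
Let Assumption \ref{standing} hold, and let $(\Lambda,\ell)$ be a labelling. If $\wh u,v\in\Uad$ agree outside $\Lambda$, then
\begin{equation}\label{exact}
\lim_{\rho\downarrow0}\ \lim_{n\to\infty}\ \frac{\E'J(u_{n,\rho})-J(\wh u)}{\rho}=\EE(v).
\end{equation}
In particular, if $\wh u$ is optimal, then $\EE(v)\le0$ for every such $v$.
\end{thm}

\begin{proof}
{\bf Step 1: A system with two types.}
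Put $u^0=\wh u$ and $u^1=v$. For $\rho\in[0,1)$ and $i=0,1$, consider
\begin{equation}\label{two}
\begin{cases}
X^i=X_0+\Kl F^i+\Kd\{F\}_\rho,\qquad F^i=F(\Theta^i,u^i),\\
\Theta^i=\big(X^i,\ \Sl X^i+\Sd\{X\}_\rho,\ \Sl u^i+\Sd\{u\}_\rho\big).
\end{cases}
\end{equation}
Proposition \ref{volterra} applies to the pair $(X^0,X^1)$, with constants independent of $\rho$. At $\rho=0$ the solution is $\Theta^0=\wh\Theta$, $\Theta^1=\Theta[v,0]$. This pair solves the system with parameter $\rho$ up to an error of norm $O(\rho)$. Hence
\begin{equation}\label{Orho}
\|\Theta^0-\wh\Theta\|+\|\Theta^1-\Theta[v,0]\|\le C\rho .
\end{equation}
The local operators have zero output outside $\Lambda$, and $u^0=u^1$ there. Thus $\Theta^0=\Theta^1$ and $F^0=F^1$ outside $\Lambda$, and likewise $X^0(T,x)=X^1(T,x)$ when $(T,x)\notin\Lambda$.

{\bf Step 2: The limit in $n$.}
Fix $\rho\in(0,1)$. Write $\chi=\chi_n$, $\widetilde X=\{X\}_\chi$ and $\widetilde\Theta=\{\Theta\}_\chi$. Since $\chi$ takes only the values $0$ and $1$, we have $F(\widetilde\Theta,u_{n,\rho})=\{F\}_\chi$. By \eqref{commute} and \eqref{two},
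\[
\widetilde X=X_0+\KK F(\widetilde\Theta,u_{n,\rho})-e_0,\qquad
\widetilde\Theta=(\widetilde X,\ S\widetilde X-e_1,\ Su_{n,\rho}-e_2),
\]
where
\begin{gather*}
e_0=\Kd\big((\chi-\rho)(F^1-F^0)\big),\\
e_1=\Sd\big((\chi-\rho)(X^1-X^0)\big),\qquad
e_2=\Sd\big((\chi-\rho)(v-\wh u)\big).
\end{gather*}
As $F$ is Lipschitz in $\theta$, Proposition \ref{volterra} gives
\[
\|\Theta^{u_{n,\rho}}-\widetilde\Theta\|\le C\big(\|e_0\|_\XX+\|e_1\|+\|e_2\|\big).
\]
By Lemma \ref{mix}, the right side tends to zero in mean square under $\E'$. The norms of $u_{n,\rho}$, $\Theta^{u_{n,\rho}}$ and $\widetilde\Theta$ are bounded uniformly in $n$ and $(\epsilon_i)$. Lemma \ref{rem}(i) therefore yields
\[
\E'\big|J(u_{n,\rho})-\JJ(\widetilde\Theta,u_{n,\rho})\big|\to0 .
\]
Each integrand in $\JJ(\widetilde\Theta,u_{n,\rho})$ is the $\chi$-mixture of the integrands of the two types. These agree outside $\Lambda$, and $\E'\chi=\rho$ on $\Lambda$. Hence $\E'\JJ(\widetilde\Theta,u_{n,\rho})=\{\JJ\}_\rho$, and so $\E'J(u_{n,\rho})\to\{\JJ\}_\rho$.

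{\bf Step 3: The limit in $\rho$.}
Averaging \eqref{two} over the two types gives \eqref{avg}. By Lemma \ref{rem}(iii),
\[
\frac{\{\JJ\}_\rho-J(\wh u)}{\rho}=\frac{1-\rho}{\rho}R(\Theta^0,\wh u)+R(\Theta^1,v).
\]
By \eqref{Orho} and Lemma \ref{rem}(ii), the first term tends to zero. By \eqref{Orho} and Lemma \ref{rem}(i), the second tends to $\EE(v)$.
\end{proof}

We can now say exactly where the uncorrected maximum condition is necessary.

\begin{thm}\label{main}
Let Assumption \ref{standing} hold, and let $Z$ be the atomic set of $(A,Q)$.
\begin{enumerate}[(i)]
\item If $\wh u$ is optimal, then for every $v\in U$ and almost every $(t,x)\in\OO\setminus Z$,
\begin{equation}\label{PMP}
\E\Big[H(t,x,\wh\Theta,v)-H(t,x,\wh\Theta,\wh u)+(S^*\wh H_{\overline u})(t,x)\cdot(v-\wh u(t,x))\ \Big|\ \mathcal G_t\Big]\le0\quad\text{a.s.}
\end{equation}
\item Suppose that $Q\ge0$, or that $Q(z,\cdot)$ is atomless for a.e.\ $z$. Then there is a problem with the same $A$, $Q$ and $\mathbb G$, with $U=\{0,1\}$, linear dynamics and quadratic costs, that has an optimal control violating \eqref{PMP} at almost every point of $Z$.
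\end{enumerate}
Thus, for $Q$ as in (ii), condition \eqref{PMP} holds almost everywhere on a Borel set $E\subset\OO$, for all data and all optimal controls, if and only if $|E\cap Z|=0$.
\end{thm}

\begin{proof}
(i) Take $\Lambda=\OO\setminus Z$ and $\ell(z)=z$. Since $\Gamma(\Lambda)=0$, almost all the measures in Definition \ref{label} have no atom in $\Lambda$. This is therefore a labelling with $\Kl=0$ and $\Sl=0$.

Fix $v\in U$. Let $E\subset\Omega\times\Lambda$ be $\mathbb G$-predictable and bounded in $x$. Apply Theorem \ref{var} to the control $\wh u+\one_E(v-\wh u)$. By \eqref{nolocal},
\[
\E\int_\OO\one_E\,\Delta H(z,v)\,dz\le0 .
\]
The locally integrable field $\E[\Delta H(t,x,v)\mid\mathcal G_t]$ has a $\mathbb G$-predictable version, up to a $\PP\otimes dz$-null set. Taking for $E$ the set where this version is positive, with $z\in\Lambda$ and $|x|\le n$, proves \eqref{PMP}.

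(ii) With $c$ from Definition \ref{atomic}, choose
\[
X_0=0,\qquad b=\gamma=0,\qquad\sigma=u,\qquad f=c(z)u^2-X^2-\overline u^{\,2},\qquad g=-X^2 .
\]
Assumption \ref{standing} holds. For $u\in\Uad$, let $E_\omega=\{z:u(\omega,z)=1\}$. The It\^o isometry gives
\[
J(u)=\E\Big[\Gamma(E_\omega)-\int_{[0,T]}\mu(dt)\int_0^t\|P_{t-s}\one_{E_\omega}(s,\cdot)\|_{L^2(D)}^2\,ds-\|S\one_{E_\omega}\|_{L^2(\OO)}^2\Big].
\]
If $Q\ge0$, this is nonpositive by \eqref{Gamma}. If $Q$ is atomless, the second term of $\Gamma$ vanishes, so \eqref{Gamma} holds without the term in $|S|$, and again $J(u)\le0$. Hence $\wh u=0$ is optimal. For this control $\wh\Theta=0$, $\bp=0$ and $\pi=0$. The left side of \eqref{PMP} at $v=1$ equals $c$, which is positive on $Z$.
\end{proof}

On $Z$, Theorem \ref{var} still applies, and the smaller the fibres, the more local its conclusion. We do not claim that small fibres exist for every pair $(A,Q)$. Under Assumption \ref{deg} the characteristics are fibres, and we now make the conclusion explicit.

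Put
\[
Z_0=\{x\in D:\ \varphi_{[0,\varepsilon]}x\subset D_0\text{ for some }\varepsilon>0\}.
\]
For $y\in\R^d$, write $x_t=\varphi_ty$. Let $\mathcal I(y)$ be the countable family of components of the interior of $\{t\in(0,T):x_t\in D_0\}$. Fix $I=(t_0,t_1)\in\mathcal I(y)$. A \emph{control on $I$} is a $U$-valued, $\mathbb G$-predictable process $v\in L^2(\Omega\times I)$. It drives the scalar jump diffusion
\begin{equation}\label{scalar}
dY_t=\big[F(\wh X+Y_{t-},S\wh X,S\wh u,v_t)-\wh F\,\big]\,dM_t,\qquad Y_{t_0}=0,
\end{equation}
and has payoff
\begin{align}
e_{y,I}(v)={}&\E\int_I\Big[H(\wh X+Y_t,S\wh X,S\wh u,v_t)-\wh H-\wh H_XY_t+\pi\cdot(v_t-\wh u)\Big]j_t(y)\,dt\nonumber\\
&+\one_{\{t_1=T,\ x_T\in D\}}\,\E\Big[g(\wh X(T)+Y_T)-\wh g-\wh g_XY_T\Big]j_T(y).\label{payoff}
\end{align}
All fields and coefficients are evaluated at $(t,x_t)$. By Fubini's theorem, for almost every $y$ the fields $\wh\Theta,\wh u,\bp,\pi,\kappa$ and the terminal data are square integrable along the characteristic. For such $y$ these problems are well defined.

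\begin{thm}\label{char}
Let Assumptions \ref{standing} and \ref{deg} hold. Then $Z=[0,T]\times Z_0$ up to a null set, and $\Lambda=\OO$, $\ell(t,x)=\varphi_{-t}x$ is a labelling. For this labelling and any $\wh u\in\Uad$, the following are equivalent.
\begin{enumerate}[(i)]
\item The first variation \eqref{exact} is nonpositive for every $v\in\Uad$.
\item For every $v\in U$, inequality \eqref{PMP} holds almost everywhere outside $Z$. In addition, for almost every $y$ and every $I\in\mathcal I(y)$, the process $t\mapsto\wh u(t,\varphi_ty)$ maximizes $e_{y,I}$ over all controls on $I$.
\end{enumerate}
Every optimal control satisfies (i) and (ii).
\end{thm}

\begin{proof}
{\bf Step 1: The atomic set and the labelling.}
By Assumption \ref{deg}(ii), $Q(z,\cdot)$ is atomless for a.e.\ $z$. Use Proposition \ref{dichotomy} and substitute $x=\varphi_{t-s}y$ in Definition \ref{atomic}. This gives
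\[
c(s,y)=\int_{(s,T]}\one\{\varphi_{[0,t-s]}y\subset D_0\}\,j_{t-s}(y)\,\mu(dt).
\]
For $s<T$ this is positive exactly when $y\in Z_0$.

A fibre of $\ell$ meets each time slice in at most one point. The only possible atom of $\delta_s\otimes K_{t-s}(x,\cdot)$ is $(s,\varphi_{s-t}x)$, which lies in $[(t,x)]$. Together with Assumption \ref{deg}(ii), this shows that $\ell$ is a labelling, that $\Sl=0$, and that
\begin{equation}\label{lagr}
(\Kl G)(t,\varphi_ty)=\int_0^t\one\{\varphi_{[s,t]}y\subset D_0\}\,G(s,\varphi_sy)\,dM_s .
\end{equation}
The integral may be computed separately for almost every $y$. This is clear for simple integrands, and it extends by the isometry.

{\bf Step 2: Decomposition of $\EE$.}
Fix $y$. If $t\in I=(t_0,t_1)\in\mathcal I(y)$, the indicator in \eqref{lagr} is one for $t_0<s<t$ and zero for $s<t_0$. The same holds for $t=t_1=T$ if $x_T\in D$, since $D_0$ is closed in $D$. If $t$ is in the closure of no $I\in\mathcal I(y)$, the indicator vanishes for all $s<t$. Also, apart from countably many $t$, we have $x_t\in Z_0$ if and only if $t$ lies in some $I\in\mathcal I(y)$.

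Hence the solution $Y$ of \eqref{local} with $w=0$ vanishes almost everywhere outside $Z$, and solves \eqref{scalar} on each arc. Its terminal value vanishes except at the ends of the arcs selected by the indicator in \eqref{payoff}. The integrands of $R$ are absolutely integrable, so the substitution $x=\varphi_ty$ gives
\begin{equation}\label{split}
\EE(v)=\E\int_{\OO\setminus Z}\Delta H(z,v(z))\,dz+\int_{\R^d}\sum_{I\in\mathcal I(y)}e_{y,I}\big(v(\cdot,\varphi_\cdot y)\big)\,dy .
\end{equation}
Note that $e_{y,I}(\wh u(\cdot,\varphi_\cdot y))=0$.

{\bf Step 3: (ii) implies (i).}
The second term of \eqref{split} is nonpositive. By \eqref{PMP}, so is the first when $v$ takes countably many values. Such controls are dense in $\Uad$, and the first term is continuous in $v\in\HH$ by Assumption \ref{standing}(iii). Thus $\EE\le0$, which is (i) by Theorem \ref{var}.

{\bf Step 4: (i) implies (ii).}
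Take controls equal to $\wh u$ on $Z$ in \eqref{split}. The argument for Theorem \ref{main}(i) then gives \eqref{PMP}.

Since $L^2(\Omega\times[0,T],\mathscr F_T\otimes\mathcal B[0,T])$ is separable, its $U$-valued $\mathbb G$-predictable elements have a countable dense subset $\mathcal D$. Fix $v\in\mathcal D$ and rationals $0<a<a'<T$. Let $E$ be a bounded Borel set of points $y$ with $\varphi_{[a,a']}y\subset D_0$. For such $y$, let $I(y)\in\mathcal I(y)$ be the interval containing $(a,a')$. Let $v^y$ equal $v$ on $[a,a']$ and $\wh u(\cdot,\varphi_\cdot y)$ on the rest of $I(y)$.

Apply \eqref{split} to the control that equals $v_t$ at $(t,\varphi_ty)$ for $(t,y)\in[a,a']\times E$, and equals $\wh u$ elsewhere. We obtain
\[
\int_E e_{y,I(y)}(v^y)\,dy\le0 .
\]
As $E$ is arbitrary, the integrand is nonpositive almost everywhere. Remove the union of the exceptional sets over the countably many triples $(v,a,a')$.

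For each remaining $y$ and each $I\in\mathcal I(y)$, the processes $v^y$ with $[a,a']\subset I$ are dense among the controls on $I$. Assumption \ref{standing}(iii) and Gronwall's inequality show that $Y$ in \eqref{scalar}, and then $e_{y,I}$, depend continuously on the control in $L^2$. Hence $e_{y,I}\le0$ for all controls on $I$, which proves (ii).

Finally, an optimal control satisfies (i) by Theorem \ref{var}.
\end{proof}

\begin{remark}
Suppose also that $U$ is convex, and that $F$ and $f$ are $C^1$ in $(\theta,u)$, with the $u$-derivatives bounded like the $\theta$-derivatives. Then the proof of Lemma \ref{rem}(ii) gives
\[
\EE(\wh u+\varepsilon(v-\wh u))=\varepsilon\,\E\int_\OO(\wh H_u+\pi)\cdot(v-\wh u)\,dz+o(\varepsilon).
\]
So condition (i) of Theorem \ref{char} implies the first-order condition given by the convex perturbations used in \cite[Theorem 3.2]{GHWZ}.
\end{remark}

\section{Existence and Uniqueness}

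The existence result \cite[Theorem 4.1]{GHWZ} assumes coercivity, which degenerate operators lack. We therefore solve \eqref{adj} in the mild sense. The method is the standard one of Hu and Peng \cite{HP}, and we include it to justify \eqref{dual}.

\begin{thm}\label{bspde}
Let Assumption \ref{standing}(i) hold, and let $\eta\in L^2(\Omega\times D)$ be $\mathscr F_T\otimes\mathcal B(D)$-measurable. Suppose that $\Phi:\HH(\VV)\to\HH$ satisfies
\[
\|\one_{[t,T]}(\Phi\bp-\Phi\bp')\|\le C\|\one_{[t,T]}(\bp-\bp')\|,\qquad 0\le t\le T .
\]
Then there is a unique $\bp=(p,q,r)\in\HH(\VV)$ such that, for almost every $t$,
\begin{equation}\label{bmild}
p(t)+\int_t^TP^*_{s-t}\big(0,q(s),r(s)\big)\,dM_s=P^*_{T-t}\eta+\int_t^TP^*_{s-t}(\Phi\bp)(s)\,ds .
\end{equation}
It satisfies $\bp=\KK^*(\Phi\bp,\eta)$, where $\KK^*:\XX\to\HH(\VV)$ is the adjoint of $\KK$.
\end{thm}

\begin{proof}
{\bf Step 1: A fixed driver.}
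Suppose $\Phi\bp=h$ does not depend on $\bp$. Martingale representation for $(B,\widetilde N)$ gives square integrable predictable integrands, with zero first component, such that
\[
\eta=\E\eta+\int_0^T\psi(s)\,dM_s,\qquad h(t)=\E h(t)+\int_0^t\psi(t,s)\,dM_s .
\]
Let $p(t)$ be the conditional expectation, given $\mathscr F_t$, of the right side of \eqref{bmild}. Put
\[
(0,q(s),r(s))=P^*_{T-s}\psi(s)+\int_s^TP^*_{t-s}\psi(t,s)\,dt .
\]
The stochastic Fubini theorem and the semigroup law give \eqref{bmild}. Fubini's theorem for the $ds$ integral and the isometry for the two stochastic integrals give
\[
\langle h,\KK G\rangle+\langle\eta,\KK G(T)\rangle_T=\langle\bp,G\rangle,\qquad G\in\HH(\VV).
\]
Thus $\bp=\KK^*(h,\eta)$.

For uniqueness, let $h=0$ and $\eta=0$. Conditioning in \eqref{bmild} gives $p=0$. The isometry then gives $P^*_{s-t}(q(s),r(s))=0$ for almost all $t<s$. Letting $t\uparrow s$ shows that $q=0$ and $r=0$.

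{\bf Step 2: The general case.}
By Step 1, equation \eqref{bmild} is equivalent to $\bp=\KK^*(\Phi\bp,\eta)$. For the weight $e^{-\lambda t}$, the map $\KK:\HH(\VV)\to\HH$ has norm $O(\lambda^{-1/2})$. By duality, $h\mapsto\KK^*(h,0)$ has the same norm for the weight $e^{\lambda t}$. This weight is nondecreasing, so $\Phi$ is $C$-Lipschitz for it. The contraction principle applies for large $\lambda$.
\end{proof}

For \eqref{adj}, take $\eta=\wh g_X$ and $\Phi\bp=\wh H_X+\Pi S^*\wh H_{\overline X}$. Here $\Pi$ is the orthogonal projection of $L^2(\Omega\times\OO)$ onto $\HH$, a version of conditioning on $\mathscr F_t$. Causality gives $\one_{[t,T]}S^*=\one_{[t,T]}S^*\one_{[t,T]}$, and $F_\theta$ is bounded. Theorem \ref{bspde} therefore applies, and its last assertion is \eqref{dual}.

\section{Applications}

We first compute the atomic set for several kinds of dispersal, and then turn to harvesting. Throughout this section, $Q$ satisfies Assumption \ref{standing}(ii) and has a density, as in \cite{GHWZ}.

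\begin{example}\mbox{}
\begin{enumerate}[(i)]
\item Under Assumption \ref{deg}, suppose that $\alpha(x)\ne0$ for almost every $x$. Then \eqref{PMP} holds almost everywhere. One diffusive direction is enough, so this includes $A=\partial_{x_1}^2$ in any dimension. It also includes $A=-\partial_{x_1}+\sum_{i\ge2}\partial_{x_i}^2$, which describes ageing combined with spatial diffusion.

\item Let $D=(0,1)$. Let $0\le\alpha\in C^\infty([0,1])$ vanish exactly on a nowhere dense compact set $D_0\subset D$ of positive measure. For $A=\alpha\partial_x^2$ we have $Z_0=D_0$, so \eqref{PMP} can fail almost everywhere on $[0,T]\times D_0$. For $A=\alpha\partial_x^2+\varepsilon\partial_x$ with any $\varepsilon\ne0$ we have $Z_0=\emptyset$, so \eqref{PMP} always holds almost everywhere. The zero set of $\alpha$ alone does not decide the question.

\item Let $D=\R^d$, and let $A$ generate a L\'evy process. Its laws at positive times are atomless if it has a nonzero Gaussian part or an infinite L\'evy measure \cite[Theorem 27.4]{Sa}. In that case $Z$ is null. Otherwise the event of no jump gives an atom, and $Z=\OO$ up to a null set. Thus \eqref{PMP} is necessary for every fractional Laplacian $-(-\Delta)^s$, $0<s\le1$. It can fail almost everywhere for
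\[
Ah(x)=\int\big(h(x+y)-h(x)\big)a(y)\,dy,\qquad 0\le a\in L^1(\R^d).
\]
For this operator, $K_t(x,\cdot)$ is $e^{-t\|a\|_1}\delta_x$ plus an absolutely continuous measure. So $\ell(t,x)=x$ is a labelling of $\OO$, and Theorem \ref{var} gives the condition that replaces \eqref{PMP}.
\end{enumerate}
\end{example}

\begin{example}\label{pop}
Let Assumptions \ref{standing} and \ref{deg} hold. Suppose either that $\beta=0$ on $D_0$, so that $D_0$ is a sedentary part of the habitat, or that $\alpha\equiv0$, as in a pure age-structured model. Assume that the data have the form
\[
\begin{array}{lll}
F=F_0(X,u), & f=f_0(X,u)+f_1(\overline X,\overline u) & \text{on }D_0,\\[.5ex]
F=F_0(u)+F_1(\theta), & f=f_0(u)+f_1(\theta) & \text{on }D\setminus D_0.
\end{array}
\]
Here $F_1$ is affine, $f_1$ is concave, and $g$ is concave for $x\notin D_0$. No convexity or concavity is required of $U$, $F_0$, $f_0$, or of $g$ on $D_0$. The model thus allows on--off harvesting, a Lipschitz growth law with an Allee effect on $D_0$, and a concave reward for the aggregated stock and effort.

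In this model, \emph{$\wh u$ is optimal if and only if it satisfies condition (ii) of Theorem \ref{char}.} Necessity is part of that theorem. For sufficiency, observe that $\Sl=0$, that $\Kd G=0$ on $D_0$, and that $\Kl G=0$ outside $D_0$. In \eqref{local}, the restriction of $Y$ to $D_0$ therefore depends only on $v$. Its restriction to $D\setminus D_0$, and the last two components of $\Theta$, are affine in $w$ and independent of $v$. The form of the data gives
\[
\EE(v,w)=\EE(v)+\EE(\wh u,w),
\]
and the last term is concave in $w$. Under condition (ii) we have $\sup_v\EE(v)=0$. Hence $\EE^*=\EE(\wh u,\cdot)$ is concave, and Theorem \ref{suff} applies.
\end{example}

\begin{remark}
The condition on the arcs can reject controls that satisfy the usual spike conditions. Under Assumption \ref{deg}, let $D$ be bounded and $|Z_0|>0$. Take
\[
U=[-1,1],\quad X_0=0,\quad b=u,\quad\sigma=\gamma=0,\quad f=X^2-\varepsilon u^2,\quad g=0 .
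\]
For $\wh u=0$ we have $\bp=0$ and $\Delta H(z,v)=-\varepsilon v^2$. The Hamiltonian is stationary and strictly maximized at $\wh u$. Corrections of the kind in \cite{Peng,MMT} vanish, because there is no noise. For $v\equiv1$, however, $Y_t=t-t_0$ on each arc. So $\EE(1)=\|Y\|^2-\varepsilon|\OO|>0$ for small $\varepsilon>0$, and $\wh u$ fails condition (ii) of Theorem \ref{char}.
\end{remark}

\end{document}
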